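# Minimal Sensor Placement for Functional Observability with Arbitrary Jordan Structure: Approximation Bounds and Closed-Form Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how few sensors make a linear functional of the state observable or detectable. Let $k$ be the number of distinct eigenvalues on which the functional depends, and $g$ their largest geometric multiplicity. For rational data and any state matrix, a randomized algorithm with expected polynomial running time selects at most $(g/2+\ln 2k+\sqrt{g\ln 2k})\,\mathrm{opt}+2$ sensors from a given list, where $\mathrm{opt}$ is the minimum. For $g$ at most polylogarithmic in $k$, the ratios $(1-\varepsilon)\ln k$ and $(1-\varepsilon)g/2$ are NP-hard to attain. In that range, the leading term is therefore optimal when $g/\ln k$ tends to zero or infinity, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These bounds replace a greedy guarantee of Zhang, Fernando and Darouach, to which a counterexample is given. Upper and lower bounds are also proved for structural functional observability (SFO). Finally, when sensors can be designed freely, their minimum number is found in closed form for every numerical system and every structured system, which answers two questions left open by those authors.

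## I. Introduction

In a large network, one often needs to estimate only a few linear combinations of the state. Functional observability [3] describes when the measurements allow this. Its structural version [4], [1] asks the same question when only the zero pattern of the system is known. Eigenvalue-wise tests have been developed in [1], [5], [6]. The corresponding design problem, achieving the property with the fewest sensors, is less well understood.

For observability of the whole state, the picture is classical. If sensors can be designed freely, the minimum is the largest geometric multiplicity of an eigenvalue [8]. If they are selected from a list, a greedy algorithm has a logarithmic ratio, and this order is optimal unless $\mathrm P=\mathrm{NP}$ [7]; see also [9].

Zhang, Fernando and Darouach [1] treated both problems for functional observability. Their Theorem 4 solves the free design problem for diagonalizable state matrices, and they left non-diagonalizable and structured systems open. They later solved the generically diagonalizable structured case and gave an upper bound for other patterns, which they proved optimal in certain cases [2].

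For selection from a list, Theorem 3 of [1] states logarithmic greedy guarantees based on supermodularity. The functions involved are not supermodular, however, and the numerical guarantee fails (Example 1). Jadbabaie et al. [10] found a similar failure for minimal reachability, which is dual to the case of a scalar functional. They ruled out the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial algorithms. They also noted that only the trivial guarantee was known, and proposed looking for properties of the state matrix that permit approximation.

This paper shows that small geometric multiplicity is such a property. Its contributions are as follows, with all algorithmic statements referring to rational data.

First, we give a randomized selection algorithm for arbitrary systems whose ratio is $g/2+\ln 2k+\sqrt{g\ln 2k}$, up to two additional sensors (Theorem 3). The sizes of the Jordan blocks do not enter. For diagonalizable systems we also give a deterministic greedy algorithm (Theorem 2).

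Second, we show that neither $\ln k$ nor $g/2$ can be reduced by a constant factor when $g$ is at most polylogarithmic in $k$, under the complexity assumptions above (Theorem 1). This holds already for symmetric state matrices, dedicated sensors and a scalar functional.

Third, we obtain a logarithmic ratio for SFO when every functional state has a dedicated candidate sensor. Without this assumption, we obtain a logarithmic ratio with an additive term equal to the generic nullity of the state matrix (Theorem 5), whereas any purely polylogarithmic ratio is NP-hard (Theorem 4).

Fourth, we solve the free design problem for all numerical and all structured systems (Theorems 6 and 7).

Sections II and III give preliminaries and state the problems. Section IV provides the algebraic tool. Sections V and VI treat sensor selection, Section VII treats free design, and Section VIII concludes.

## II. Preliminaries

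This section fixes notation and records known results on structured systems and covering problems.

### A. Notations

Write $[p]=\{1,\dots,p\}$. For a matrix $M$, let $\mathcal R(M)$ be its complex row space and $M_S$ the submatrix of rows indexed by $S$. A semicolon denotes vertical stacking, and $O(A,M)=[M;MA;\dots;MA^{n-1}]$. A *sensor* is a row of an output matrix. It is *dedicated* if it has exactly one nonzero entry.

### B. Structured system theory

A structured matrix $\bar M$ has fixed zeros and independent free entries. Its generic rank, $\operatorname{grank}\bar M$, is the largest rank of a realization and is attained by almost all realizations. The same notation applies to $O(\bar A,\bar C)$. A set of rows of $\bar M$ is generically independent if and only if the rows can be matched to distinct columns through free entries.

The digraph $\mathcal G(\bar A,\bar C)$ has an edge $x_j\to x_i$ when $\bar A_{ij}\ne0$, and an edge $x_j\to y_i$ when $\bar C_{ij}\neq0$. A state is *output-reachable* if it has a path to an output vertex. A *stem* is a simple path from a state to an output. A *cactus configuration* is a family of vertex-disjoint cycles and stems whose states are all output-reachable. Its size is the number of states it covers.

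**Lemma 1** ([11], [12]). The maximum size of a cactus configuration in $\mathcal G(\bar A,\bar C)$ equals $\operatorname{grank}O(\bar A,\bar C)$.

### C. Covering problems

A *label cover* instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $[m]$, and a partial map $\pi_e:[m]\to[m]$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling.

**Lemma 2** ([13, Cors. 1.4 and 1.5]). Fix $c,\varepsilon>0$.

1. It is NP-hard to distinguish label cover instances of size $\ell$, with $m\le \ell$, that have value $1$ from those of value at most $(\ln\ell)^{-c}$.
2. It is NP-hard to approximate set cover on $k$ elements within $(1-\varepsilon)\ln k$.

As usual, edge weights are represented by parallel edges. We assume that each $\pi_e$ is defined somewhere, since otherwise the value is plainly below $1$. On the positive side, the greedy algorithm for set cover has ratio $1+\ln k$ [14].

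## III. Functional Observability and Problem Formulation

Consider
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx,$$
with $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{p\times n}$ and $F\in\mathbb R^{r\times n}$. The triple $(A,C,F)$ is *functionally observable* if, under zero input, $y\equiv0$ implies $z\equiv0$. It is *functionally detectable* if $y\equiv 0$ implies $z(t)\to0$.

Let $\lambda_1,\dots,\lambda_l$ be the distinct eigenvalues of $A$. Let the columns of $T_i$ be a basis of the generalized eigenspace of $\lambda_i$, so that
$$AT_i=T_i(\lambda_iI+N_i)$$
with $N_i$ nilpotent. The nullity $g_i$ of $N_i$ is the geometric multiplicity of $\lambda_i$. For a matrix $M$ with $n$ columns, put
$$\mathcal O_i(M)=\sum_{t\ge0}\mathcal R(MT_iN_i^t).$$
The spectral projectors are polynomials in $A$, so
$$\mathcal R(O(A,M))\,[T_1,\dots,T_l]=\bigoplus_i\mathcal O_i(M).\tag{1}$$
Following [1], $\lambda_i$ is *modal functionally observable* if $\mathcal O_i(F)\subseteq\mathcal O_i(C)$.

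**Lemma 3** ([1, Thm. 1 and Cor. 1]). Functional observability is equivalent to $\mathcal R(O(A,F))\subseteq\mathcal R(O(A,C))$, and also to the modal functional observability of all eigenvalues. Functional detectability is equivalent to the modal functional observability of all eigenvalues with nonnegative real part.

A structured triple $(\bar A,\bar C,\bar F)$ is *SFO* if almost all its realizations are functionally observable. The set $X_F$ of *functional states* indexes the nonzero columns of $\bar F$, and is assumed nonempty. Let $I_F$ consist of the rows of $I_n$ indexed by $X_F$, and let $\bar I_F$ be its pattern.

**Lemma 4** ([1, Props. 2–3 and Cors. 3–4]). SFO depends on $\bar F$ only through $X_F$, and can be tested in polynomial time. It requires every functional state to be output-reachable. If it fails, almost no realization is functionally observable.

We consider five problems, the first four numbered as in [1].

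- $\mathcal P_1$: minimize $|S|$ over $S\subseteq[p]$ such that $(A,C_S,F)$ is functionally observable.
- $\mathcal P_2$: minimize $|S|$ such that $(\bar A,\bar C_S,\bar F)$ is SFO.
- $\mathcal P_3$: minimize $|S|$ such that $(A,C_S,F)$ is functionally detectable.
- $\mathcal P_4$: given $(A,F)$, minimize the number of rows of a real $C$ that achieves functional observability, or functional detectability.
- $\mathcal P_5$: given $(\bar A,\bar F)$, minimize the number of rows of a pattern $\bar C$ that achieves SFO.

In $\mathcal P_1$–$\mathcal P_3$ we assume that $[p]$ is feasible, and write $\mathrm{opt}$ for the optimum.

Call $\lambda_i$ *relevant* if $FT_i\ne0$. For detectability, require also $\operatorname{Re}\lambda_i\ge0$. Number the relevant eigenvalues $\lambda_1,\dots,\lambda_k$, assume $k\geq1$, and set
$$g=\max_{i\le k}g_i .$$

Running times refer to rational input. The characteristic polynomial can be factored over $\mathbb Q$ in polynomial time [15], and the roots of each factor in the closed right half-plane can be counted by Sturm sequences. Computations with $\mathcal O_i$ are then exact polynomial-time linear algebra over $\mathbb Q(\lambda_i)$.

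## IV. Generators of Modal Subspaces

This section explains why the number of Jordan blocks, and not their size, controls the number of sensors.

Let $N$ be a nilpotent matrix. A space $W$ of row vectors is *invariant* if $WN\subseteq W$. Write $\langle Z\rangle$ for the smallest invariant space containing a set $Z$, and define
$$\nu(W)=\dim W-\dim WN .$$
The following facts are standard. The second is a form of Nakayama's lemma.

**Lemma 5.** Let $W'\subseteq W$ be invariant.

1. $\nu(W')\le\nu(W)\le\dim\ker N$.
2. A set $Z\subseteq W$ generates $W$ if and only if it spans $W/WN$. Hence every generating set has at least $\nu(W)$ elements and contains a generating subset of exactly that size.

*Proof.* By rank–nullity, $\nu(W)=\dim\{w\in W:wN=0\}$, which gives 1).

If $\langle Z\rangle=W$, then $W=\operatorname{span}Z+WN$. Conversely, this identity gives $W=\langle Z\rangle+WN^t$ for all $t$ by induction, and $N^t=0$ for large $t$. $\square$

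In particular, every matrix $C$ with $q$ rows satisfies
$$\mathcal O_i(F)\subseteq\mathcal O_i(C)\ \Longrightarrow\ \nu(\mathcal O_i(F))\le\nu(\mathcal O_i(C))\le q.\tag{2}$$

For $S\subseteq[p]$, write $W_i(S)=\mathcal O_i(C_S)$. Say that $i\in[k]$ is *pending* at $S$ if $\mathcal O_i(F)\not\subseteq W_i(S)$. By Lemma 3, $S$ is feasible for $\mathcal P_1$ or $\mathcal P_3$ exactly when no index is pending.

**Definition 1.** If $i$ is pending at $S$, the *score* of sensor $j$ is
$$a_j(i,S)=\begin{cases}0&\text{if }W_i(S\cup\{j\})=W_i(S),\\ 1&\text{if } i\text{ is not pending at }S\cup\{j\},\\ 1/2&\text{otherwise.}\end{cases}$$

**Lemma 6.** If $S^*$ is feasible and $i$ is pending at $S$, then $\sum_{j\in S^*}a_j(i,S)\ge1$.

*Proof.* Let $D$ be the set of sensors in $S^*$ with nonzero score. Then
$$W_i(S\cup D)=W_i(S\cup S^*)\supseteq\mathcal O_i(F),$$
so $D\ne\emptyset$. If $D$ has one element, its score is $1$. Otherwise at least two scores are at least $1/2$. $\square$

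The half scores are the source of the constant $1/2$ in the guarantees below.

## V. Minimal Sensor Selection for Functional Observability

This section proves lower and upper bounds for $\mathcal P_1$ and $\mathcal P_3$.

### A. Computational complexity

We start with a variant of the usual covering form of label cover [16], [17]. Given an instance, an *item* is a triple $(x,s,a)$ with $x\in U\cup V$, $s\in[\deg x]$ and $a\in[m]$. It represents label $a$ on the $s$th copy of $x$.

A *test* is a triple $\tau=(e,s,s')$ with $e=(u,v)\in E$, $s\in[\deg u]$ and $s'\in[\deg v]$. Its items are those of the forms $(u,s,\cdot)$ and $(v,s',\cdot)$. Its *matching pairs* are the pairs $\{(u,s,a),(v,s',\pi_e(a))\}$. The number of tests lies between $|E|$ and $|E|^3$.

**Lemma 7.**

1. If the value is $1$, some set of $2|E|$ items contains a matching pair of every test.
2. Let the value be at most $\delta$, and let $\gamma\ge2$ be an integer. Suppose that, for every test, $S$ contains a matching pair or at least $\gamma$ of its items. Then $|S|\ge\gamma(1-\gamma^2\delta)|E|$.

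*Proof.* For 1), give every copy of each vertex its label in a satisfying labeling.

For 2), choose for each $x$ a copy with the fewest items in $S$, and let $\Lambda_x$ be the set of their labels. Then
$$|S|\ge\sum_x\deg(x)|\Lambda_x|=\sum_{(u,v)\in E}(|\Lambda_u|+|\Lambda_v|).$$
Call an edge light if its summand is below $\gamma$. The test formed by a light edge and the two chosen copies has a matching pair in $S$. Label each $x$ independently and uniformly from $\Lambda_x$, and arbitrarily if $\Lambda_x$ is empty. Every light edge is satisfied with probability at least $\gamma^{-2}$. Hence at most $\gamma^2\delta|E|$ edges are light, and each other edge contributes at least $\gamma$. $\square$

The next lemma turns simultaneous spanning conditions into a symmetric system. Let $f=[1,0,\dots,0]\in\mathbb Q^{1\times\gamma}$, and let $G_1,\dots,G_k\in\mathbb Q^{p\times\gamma}$ have full column rank. Call $S\subseteq[p]$ *admissible* if $f\in\mathcal R((G_i)_S)$ for all $i$.

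**Lemma 8.** One can construct in polynomial time a rational symmetric positive definite $A$ and a rational row $F$ with the following properties. There are $k$ relevant eigenvalues, each of multiplicity $\gamma$, and all other eigenvalues are simple. With $C=I$, the optima of $\mathcal P_1$ and $\mathcal P_3$ equal the minimum size of an admissible set.

*Proof.* Take distinct columns $H_1,\dots,H_k$ of the Sylvester–Hadamard matrix of order $b$, where $k\le b<2k$. The matrices $T_i=H_i\otimes G_i$ have mutually orthogonal column spaces. Gram–Schmidt without normalization gives a rational orthogonal basis $T_{k+1},\dots,T_l$ of the orthogonal complement. With $T_i^+=(T_i^\top T_i)^{-1}T_i^\top$, set
$$A=\sum_{i=1}^l i\,T_iT_i^+,\qquad F=\sum_{i=1}^k fT_i^+ .$$
Then $AT_i=iT_i$. Moreover, $FT_i=f$ for $i\le k$ and $FT_i=0$ otherwise.

For $i\le k$, row $(s,j)$ of $T_i$ is row $j$ of $G_i$ up to sign. By Lemma 3, a subset of $[b]\times[p]$ is therefore feasible exactly when its projection to $[p]$ is admissible. $\square$

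**Theorem 1.** Fix $\varepsilon,c>0$ and a polynomial-time computable integer function $\gamma$ with $2\le\gamma(k)\le2+(\ln k)^c$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $\mathcal P_1$ or $\mathcal P_3$ attains either of the following for all large $k$:

1. ratio $(1-\varepsilon)\ln k$ on instances with $g=1$;
2. ratio $(1-\varepsilon)g/2$ on instances with $g=\gamma(k)$.

Both statements hold even if $A$ is symmetric positive definite, $C=I$, and $F$ has one row.

*Proof.* For 1), we encode set cover, as in [7]. Let $G_i$ be the $0/1$ column listing the sets that contain element $i$. Admissible sets are exactly covers, so Lemmas 2 and 8 apply.

For 2), take label cover instances of size $\ell$ whose value is $1$ or at most $\delta=(\ln\ell)^{-2c-1}$. Let $k\le\ell^3$ be the number of tests, and put $\gamma=\gamma(k)$. Then $\gamma^2\delta\to0$ as $\ell\to\infty$. Instances with bounded $k$ can be solved directly. Add unused labels so that $m\ge\gamma$, and put
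$$\omega(b)=[1,b,\dots,b^{\gamma-2}].$$
For each test $\tau=(e,s,s')$ with $e=(u,v)$, define a matrix $G_\tau$ whose rows are indexed by items:

- row $(u,s,a)$ is $[1,\omega(\pi_e(a))]$ when $\pi_e(a)$ is defined;
- row $(v,s',b)$ is $[0,\omega(b)]$;
- all other rows are zero.

The rows of the second kind have rank $\gamma-1$, and a row of the first kind exists. Thus $G_\tau$ has full column rank. The two rows of a matching pair differ by $f$. If the value is $1$, Lemma 7 therefore gives an admissible set of size $2|E|$.

Suppose now that $S$ contains fewer than $\gamma$ items of $\tau$ and no matching pair of $\tau$. By interpolation, some polynomial of degree at most $\gamma-2$ equals $-1$ at every defined $\pi_e(a)$ with $(u,s,a)\in S$, and equals $0$ at every $b$ with $(v,s',b)\in S$. Let $w$ be its coefficient column. Then $(G_\tau)_S[1;w]=0$, whereas $f[1;w]=1$. Hence $S$ is not admissible.

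If the value is at most $\delta$, Lemma 7 now shows that admissible sets have size at least $\gamma(1-\gamma^2\delta)|E|$. The gap between the two cases exceeds $(1-\varepsilon)\gamma/2$ for large $\ell$, and Lemma 8 completes the reduction. $\square$

### B. Greedy algorithms

Theorem 3 of [1] asserts the ratio $1+\ln\operatorname{rank}F$ for greedily decreasing
$$\Delta(S)=\operatorname{rank}[O(A,C_S);F]-\operatorname{rank}O(A,C_S).$$
The next example shows that this fails, however ties are broken.

**Example 1.** Let $A=\operatorname{diag}(I_2,2I_2,\dots,kI_2)$ and $F=I_k\otimes[1,0]$. The candidates are the $k$ rows of $F$ together with
$$c'=[1,1,\dots,1,1],\qquad c''=[0,1,\dots,0,1].$$
The pair $\{c',c''\}$ is feasible, and $\Delta(S)$ is the number of pending indices. While neither $c'$ nor $c''$ has been chosen, each has gain $0$, and every unused row of $F$ has gain $1$. The greedy algorithm thus returns $k$ sensors, which exceeds $2(1+\ln k)$ for $k\ge6$.

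Also, $c''$ has gain $0$ at $\emptyset$ and gain $k$ at $\{c'\}$, so $\Delta$ is not supermodular. The proof of [1, Prop. 6] distributes an intersection over a sum of subspaces, which is not valid in general.

A greedy rule must therefore reward partial progress. For a fixed rational $\theta\in(1,2]$, define
$$\Phi(S)=\sum_{i\text{ pending at }S}\theta^{\,g-1-\dim W_i(S)}.$$

**Theorem 2.** Suppose $A$ is diagonalizable. Starting from $S=\emptyset$, repeatedly add a sensor that decreases $\Phi$ the most, until $\Phi(S)=0$. This takes polynomial time and yields a feasible set for $\mathcal P_1$, respectively $\mathcal P_3$, with
$$|S|\le1+\frac{\ln k+(g-1)\ln\theta}{2(1-1/\theta)}\,\mathrm{opt}.$$

*Proof.* If $i$ is pending, $W_i(S)$ is a proper subspace of a space of dimension $g_i\le g$. Hence $\Phi(S)\ge1$ for infeasible $S$, and $\Phi(S)=0$ for feasible $S$.

Put $\beta=2(1-1/\theta)\le1$. Adding $j$ removes at least the fraction $\beta a_j(i,S)$ of the $i$th term. By Lemma 6, the individual decreases due to the sensors of an optimal set sum to at least $\beta\Phi(S)$. Each greedy step thus multiplies $\Phi$ by at most $1-\beta/\mathrm{opt}$. Just before the last step,
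$$1\le k\theta^{g-1}e^{-\beta(|S|-1)/\mathrm{opt}},$$
which gives the bound. $\square$

For $\theta=2$, the coefficient of $\mathrm{opt}$ is $\ln k+(g-1)\ln2$. For $\theta=1+\varepsilon$, it is at most $(1+\varepsilon)(g/2+(\ln k)/(2\varepsilon))$.

### C. Systems with arbitrary Jordan structure

With long Jordan blocks, $W_i(S)$ can increase many more than $g$ times, so the preceding argument breaks down. Lemma 5 still says that at most $g$ members of any list of sensors are indispensable for $W_i$. In a random list, the last member is unlikely to be one of them. This backward counting is familiar from randomized linear programming [18], [19]. We combine it with the scores of Definition 1.

Put
$$\rho=\frac g2+\ln2k+\sqrt{g\ln2k}.$$
Fix a probability distribution $\mu$ on $[p]$, integers $q\ge1$ and $M\ge\rho q$, and $\eta\in(0,1)$. Draw $j_1,\dots,j_M$ independently from $\mu$, and let $S_t=\{j_1,\dots,j_t\}$. Call $(i,S)$ *deficient* if $i$ is pending at $S$ and
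$$\sum_j\mu_ja_j(i,S)<(1-\eta)/q .$$

**Proposition 1.** Let $\xi$ be the probability that some pair $(i,S_t)$ with $0\le t<M$ is deficient. Then
$$\Pr(S_M\text{ is infeasible})\le\tfrac12+kM(\eta+\xi).$$

*Proof.* Fix $i$, and let $\psi_t$ be the probability that $i$ is pending at $S_t$. Let $\alpha_t$ be the probability that $i$ is pending at $S_t$ and $j_{t+1}$ has score $1/2$. The corresponding probability for score $1$ is $\psi_t-\psi_{t+1}$. With probability at least $\psi_t-\xi$, the pair $(i,S_t)$ is pending and not deficient. Conditioning on $S_t$ gives
$$\psi_t-\psi_{t+1}+\frac{\alpha_t}2\ \ge\ (\psi_t-\xi)\frac{1-\eta}q\ \ge\ \frac{\psi_t}q-\eta-\xi.\tag{3}$$

Call a position in $(j_1,\dots,j_{t+1})$ *essential* if the other positions generate a proper subspace of $W_i(S_{t+1})$. By Lemma 5, some set of at most $g$ positions generates $W_i(S_{t+1})$. This set contains every essential position.

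Now $\alpha_t$ is the probability that $i$ is pending at $S_{t+1}$ and the last position is essential. Permuting the positions preserves both their joint distribution and $S_{t+1}$. Averaging over positions therefore gives
$$\alpha_t\le\frac{g\,\psi_{t+1}}{t+1}\le\frac{g\,\psi_t}{t+1}.\tag{4}$$

Put $h=g/2$ and $\varphi(u)=\max\{0,1/q-h/u\}$ for $u>0$. From (3), (4) and $\psi_{t+1}\le\psi_t$, we obtain
$$\psi_{t+1}\le(1-\varphi(t+1))\psi_t+\eta+\xi .$$
Since $0\le\varphi\le1$, iteration yields
$$\psi_M\le\exp\Big(-\sum_{t=1}^M\varphi(t)\Big)+M(\eta+\xi).$$
The function $\varphi$ is nondecreasing, so
$$\sum_{t=1}^M\varphi(t)\ge\int_{hq}^{\rho q}\Big(\frac1q-\frac hu\Big)du=\rho-h-h\ln\frac\rho h .$$
Let $y=\sqrt{2\ln(2k)/h}$. Then $\rho/h=1+y+y^2/2\le e^y$, so the last expression is at least $hy^2/2=\ln2k$. Thus $\psi_M\le1/(2k)+M(\eta+\xi)$. Summing over $i$ proves the claim. $\square$

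It remains to find a suitable $\mu$. We learn it by multiplicative reweighting, as in [18], [20]. As in the round-or-cut method [21], only violated constraints that arise during rounding are used.

**Algorithm 1.** For $q=1,2,\dots$, run the following phase.

1. Choose an integer $M\in[\rho q,\rho q+2]$. Set $\eta=1/(8kM)$, $R=2qp/\eta^2$, and $w_j=1$ for all $j$.
2. Repeat the following trial until $R$ updates have been made.
   - Draw $j_1,\dots,j_M$ independently from $\mu=w/\sum_jw_j$.
   - If $S_M$ is feasible, return it and stop.
   - Otherwise, if some $(i,S_t)$ with $t<M$ is deficient, choose one and *update* $w_j\leftarrow w_j(1+\eta a_j(i,S_t))$ for all $j$.

**Theorem 3.** For every feasible rational instance of $\mathcal P_1$ or $\mathcal P_3$, Algorithm 1 runs in expected polynomial time. Its output is always feasible and satisfies
$$|S|\le\Big(\frac g2+\ln2k+\sqrt{g\ln2k}\Big)\mathrm{opt}+2 .$$

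*Proof.* We first show that the algorithm never passes the phase $q=\mathrm{opt}$. Let $S^*$ be optimal, and suppose that $u$ updates have occurred in this phase.

By Lemma 6, each update multiplies $\prod_{j\in S^*}w_j$ by at least $1+\eta$. By deficiency, it multiplies $\sum_jw_j$ by at most $1+\eta(1-\eta)/q$. Hence
$$(1+\eta)^{u/q}\le\max_{j\in S^*}w_j\le p\,e^{u\eta(1-\eta)/q}.$$
Using $\ln(1+\eta)\ge\eta-\eta^2/2$, we get $u\le2q(\ln p)/\eta^2<R$. Any output therefore comes from a phase $q\le\mathrm{opt}$, and has size at most $\rho\,\mathrm{opt}+2$.

Next, consider any trial, conditioned on the past. If $\xi\ge\eta$, it returns or updates with probability at least $\eta$. If $\xi<\eta$, Proposition 1 shows that it returns with probability at least $1/2-2kM\eta=1/4\ge\eta$. A phase thus has at most $(R+1)/\eta$ trials in expectation, and there are at most $p$ phases.

Each trial uses polynomially many rank computations. The weights are rationals of polynomial bit length, so exact sampling takes expected polynomial time. $\square$

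**Remark 1.** Consider the instances with $g\le\gamma(k)$, where $\gamma$ is as in Theorem 1. The ratio in Theorem 3 is $(1+o(1))\ln k$ if $\gamma(k)/\ln k\to0$, and $(1+o(1))\gamma(k)/2$ if $\gamma(k)/\ln k\to\infty$. By the reductions above, a randomized algorithm improving either leading constant would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. In all cases, $\rho\le(2+\sqrt2)\max\{g/2,\ln2k\}$.

**Remark 2.** A state $x_1$ is reachable from the origin by actuating the coordinates in $S$ exactly when $(A^\top,(I_n)_S,x_1^\top)$ is functionally observable. Theorems 1–3 therefore apply to the minimal reachability problem of [10] with $B=I$. In particular, it has a randomized $O(\log n)$ approximation whenever the geometric multiplicities are $O(\log n)$.

## VI. Minimal Sensor Selection for SFO

This section treats $\mathcal P_2$. The difficulty beyond set cover turns out to lie entirely at the zero eigenvalue.

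### A. Computational complexity

**Theorem 4.** For every $c>0$, it is NP-hard to approximate $\mathcal P_2$ within $(\ln n)^c$, even if $\bar A=0$ and $|X_F|=1$.

*Proof.* Take label cover instances of size $\ell$ whose value is $1$ or at most $\delta=(\ln\ell)^{-2c-2}$. Let $t$ be the number of tests. Introduce a state $x_0$, a state $x_\tau$ for each test, and a block $B_\iota$ of $t+1$ states for each item. Set $\bar A=0$ and $X_F=\{x_0\}$. The candidate sensors are:

- a *top sensor*, supported on $x_0$ and all $x_\tau$;
- for each test $\tau$ and each of its matching pairs $\{\iota,\iota'\}$, a *pair sensor* supported on $\{x_\tau\}\cup B_\iota\cup B_{\iota'}$;
- a dedicated sensor for each block state.

A set is feasible when its rows generically span the unit row $e_0$ of $x_0$.

Given items that contain a matching pair of every test, measure their blocks, and add one corresponding pair sensor per test and the top sensor. These determine first the blocks, then each $x_\tau$, and finally $x_0$. So the instance is feasible. If the value is $1$, Lemma 7 gives
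$$\mathrm{opt}\le(t+1)(2|E|+1)\le3(t+1)|E|.$$

Conversely, let $S$ be an inclusion-minimal feasible set, and let $\Gamma$ be the union of its supports. By minimality, the rows of $S$ together with $e_0$ form a generically dependent set all of whose proper subsets are independent. Hall's condition must therefore fail for this whole set, so $|\Gamma\cup\{x_0\}|\le|S|$. Since $S$ is independent, it can be matched into $\Gamma$. It follows that $x_0\in\Gamma$ and that this matching covers $\Gamma$.

The state $x_0$ must be matched to the top sensor. Hence every $x_\tau$ lies in $\Gamma$ and is matched to a pair sensor of $\tau$. The items whose blocks lie in $\Gamma$ thus contain a matching pair of every test. If the value is at most $\delta$, Lemma 7 with $\gamma=\lfloor(2\delta)^{-1/2}\rfloor$ gives
$$|S|=|\Gamma|\ge(t+1)\gamma|E|/2 .$$
The gap is at least $\gamma/6$. Since $n\le\ell^{O(1)}$, this exceeds $(\ln n)^c$ for large $\ell$. $\square$

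On these instances $\operatorname{grank}O(\bar A,\bar F)=1$, so the structural bound in [1, Thm. 3] would give an exact solution. That bound therefore fails unless $\mathrm P=\mathrm{NP}$.

### B. Approximation algorithms

The next lemma rests on the classical fact that output-reachability generically excludes nonzero unobservable eigenvalues; see [11]. We include a proof.

**Lemma 9.** If every functional state is output-reachable in $\mathcal G(\bar A,\bar C)$, then for almost all $(A,C)$, every nonzero eigenvalue is modal functionally observable for $(A,C,I_F)$.

*Proof.* Let $P$ be the coordinate projection onto the output-reachable states. No other state has an edge to one of these states or to an output. Thus $PA=A'P$ and $C=C'P$, where $(A',C')$ is the subsystem on the output-reachable states.

Consider the equations $A'w=\lambda w$ and $C'w=0$ over $\mathbb C$. Here $\lambda\ne0$, and $w$ has a prescribed nonempty support $Z$ with one coordinate normalized to $1$. The pairs $(\lambda,w)$ range over a variety of dimension $|Z|$.

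Some edge of the subsystem leads from $Z$ to a state or output vertex $v\notin Z$. For fixed $(\lambda,w)$, the equations indexed by $Z\cup\{v\}$ are affine in pairwise disjoint sets of free entries. None holds identically: those indexed by $Z$ have nonzero constant terms, and the one indexed by $v$ has a nonzero coefficient. Their solution set is therefore empty or has codimension $|Z|+1$.

As $(\lambda,w)$ varies, the parameters admitting a solution form a set of codimension at least one. There are finitely many $Z$, so almost no $(A',C')$ has a nonzero unobservable eigenvalue.

Fix a realization without one. Let $x$ be an unobservable vector of $(A,C)$ in the generalized eigenspace of some $\lambda_i\ne0$. Then $Px$ is unobservable for $(A',C')$ and is annihilated by a power of $A'-\lambda_iI$. Hence $Px=0$, and so $I_Fx=0$. This says that $\mathcal R(I_FT_i)\subseteq\mathcal O_i(C)$, as required. $\square$

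**Theorem 5.** A feasible set $S$ for $\mathcal P_2$ with
$$|S|\le(1+\ln|X_F|)\,\mathrm{opt}+n-\operatorname{grank}\bar A$$
can be found in deterministic polynomial time. If every functional state has a dedicated candidate sensor, one can also achieve
$$|S|\le(2+\ln|X_F|)\,\mathrm{opt}.$$

*Proof.* Let each sensor cover the functional states that have a path to it. By Lemma 4, every feasible set is a cover. Greedy set cover thus finds a cover $S_1$ with $|S_1|\le(1+\ln|X_F|)\mathrm{opt}$.

For the first bound, let $D=[p]$. For the second, let $D$ consist of the dedicated sensors of the functional states. By successive deletions and SFO tests, find an inclusion-minimal $S_2\subseteq D$ such that $S=S_1\cup S_2$ is feasible.

For the analysis, fix a realization $(A,C)$ with $\operatorname{rank}A=\operatorname{grank}\bar A$ that avoids the exceptional sets of Lemmas 4 and 9 for every subset of sensors. Feasibility then coincides with functional observability of this realization with $F=I_F$.

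If $A$ is invertible, Lemma 9 gives $S_2=\emptyset$. Otherwise, use the index $0$ for the zero eigenvalue, and put $W=\mathcal O_0(I_F)$. By Lemma 9, a set $S'\supseteq S_1$ is feasible exactly when $W\subseteq W_0(S')$.

By Lemma 5, at most $n-\operatorname{grank}\bar A$ sensors of $S_2$ suffice to generate $W_0(S_2)$. Minimality of $S_2$ gives the first bound.

In the second case $W_0(S_2)\subseteq W$, so
$$W=(W\cap W_0(S_1))+W_0(S_2).$$
The vectors in $W\cap W_0(S_1)$ and the rows of $C_{S_2}T_0$ therefore generate $W$. By Lemma 5, some $\nu(W)$ of them suffice. Minimality and (2) give $|S_2|\le\nu(W)\le\mathrm{opt}$. $\square$

**Remark 3.** The set cover reduction in [1, Prop. 5] preserves the optimum and has one functional state per element. It has $\operatorname{grank}\bar A=n$ and a dedicated sensor at every state. By Lemma 2, the coefficient of $\ln|X_F|$ in both bounds is therefore optimal unless $\mathrm P=\mathrm{NP}$.

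## VII. Unconstrained Sensor Placement

This section solves $\mathcal P_4$ and $\mathcal P_5$ without any assumption on the state matrix.

### A. Numerical systems

**Theorem 6.** For every real pair $(A,F)$, the optimum of $\mathcal P_4$ is
$$p^*=\max_{i\le k}\Big\{\operatorname{rank}O(A,F)-\operatorname{rank}\big(O(A,F)(A-\lambda_iI)\big)\Big\}.$$
It is attained by a matrix $C=KF$ with $K$ an integer matrix. For rational data, $K$ can be found in deterministic polynomial time.

*Proof.* In the decomposition (1), $A-\lambda_iI$ acts as $N_i$ on $\mathcal O_i(F)$ and invertibly on the other summands. The $i$th rank difference is thus $\nu_i=\nu(\mathcal O_i(F))\le r$. By (2) and Lemma 3, at least $p^*$ sensors are necessary.

For attainment, we use the rank-preserving matrices of Gabizon and Raz [22]. Let $K(t)$ be the $p^*\times r$ matrix with entries $K(t)_{ab}=t^{ab}$. Let the $r\times\nu_i$ matrix $Y_i$ list the coordinates of the rows of $FT_i$ in a basis of $\mathcal O_i(F)/\mathcal O_i(F)N_i$. By Lemma 5, $Y_i$ has full column rank.

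After a change of basis, the polynomials $y_j(x)=\sum_b(Y_i)_{bj}x^b$ have distinct degrees $b_1<\dots<b_{\nu_i}$. The first $\nu_i$ rows of $K(t)Y_i$ have determinant
$$\det\big[y_j(t^a)\big]_{a,j=1}^{\nu_i}.$$
By the rearrangement inequality, the identity permutation gives the unique term of highest degree. The determinant is therefore a nonzero polynomial of degree $\sum_a ab_a\le r^3$.

Some integer $t\in[kr^3+1]$ is a root of none of these $k$ determinants. For this $t$ and each $i\le k$, the rows of $K(t)FT_i$ span the quotient. Lemma 5 gives $\mathcal O_i(K(t)F)=\mathcal O_i(F)$, so $C=K(t)F$ is feasible. The candidates have polynomial bit length and can be tested in turn. $\square$

If $A$ is diagonalizable, then $N_i=0$ and $\nu_i=\operatorname{rank}FT_i$. This recovers [1, Thm. 4].

### B. Structured systems

Let $\bar C^{(q)}$ be the pattern with $q$ rows, each supported on exactly $X_F$. Let $\sigma$ be the least number of stems among the cactus configurations of maximum size in $\mathcal G(\bar A,\bar I_F)$.

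Weighted matching was already used in [2] to construct sensor patterns for SFO. The main point below is the lower bound, which holds for every $\bar A$ and every output pattern, including patterns that measure states outside $X_F$.

**Theorem 7.** For every $(\bar A,\bar F)$ with $\bar F\ne0$, the optimum of $\mathcal P_5$ is $\bar p^*=\max\{1,\sigma\}$. It is attained by $\bar C^{(\bar p^*)}$ and can be computed by solving one assignment problem.

*Proof.* By Lemma 4, we may take the functional to be $I_F$. Put $d=\operatorname{grank}O(\bar A,\bar I_F)$. The realizations of $\bar C^{(q)}$ are the matrices $KI_F$, and always
$$\mathcal R(O(A,KI_F))\subseteq\mathcal R(O(A,I_F)).\tag{5}$$
If $\operatorname{grank}O(\bar A,\bar C^{(q)})=d$, then (5) is an equality for almost all $(A,K)$. So $\bar C^{(q)}$ achieves SFO.

Conversely, suppose that some pattern with $q$ rows achieves SFO. Choose a functionally observable realization with $\operatorname{rank}O(A,I_F)=d$. Theorem 6, applied to this $A$, gives a matrix $K$ with at most $q$ rows for which (5) is an equality. Padding $K$ with zero rows shows that $\operatorname{grank}O(\bar A,\bar C^{(q)})=d$.

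The optimum is thus the least $q\ge1$ for which this generic rank equals $d$. For $q\ge1$, the digraphs $\mathcal G(\bar A,\bar C^{(q)})$ and $\mathcal G(\bar A,\bar I_F)$ have the same output-reachable states. Up to renaming outputs, the cactus configurations of the former are those of the latter with at most $q$ stems. By Lemma 1, the least such $q$ is $\max\{1,\sigma\}$.

To compute $\sigma$, assign distinct successors to the output-reachable states of $\mathcal G(\bar A,\bar I_F)$. A state may be assigned:

- to an output-reachable state along an edge, with weight $n+1$;
- to its own output vertex, if it is functional, with weight $n$;
- to itself as an unused state, with weight $0$.

These assignments correspond to cactus configurations. A configuration of size $a$ with $b\le n$ stems has weight $(n+1)a-b$. A maximum-weight assignment therefore has size $d$ and exactly $\sigma$ stems. $\square$

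**Example 2.** Consider the nilpotent pattern of [1, Example 4], formed by the paths $x_5\to x_4\to x_3\to x_2\to x_1$ and $x_7\to x_6\to x_2$.

For $X_F=\{x_1,x_5\}$, the maximum size is $5$ and a single stem attains it, so one sensor suffices. For $X_F=\{x_1,x_4\}$, the stems through $(x_7,x_6,x_2,x_1)$ and $(x_5,x_4)$ cover six states, whereas one stem covers at most five. Two sensors are then necessary, whichever states they measure.

## VIII. Conclusions

Counting generators of the modal subspaces removes the diagonalizability assumption from minimal sensor placement. It gives closed-form solutions to the free design problem for numerical and structured systems. Combined with random sampling, it also gives a selection guarantee that depends only on the number of relevant eigenvalues and their largest geometric multiplicity.

For $g$ at most polylogarithmic in $k$, the leading term of this guarantee is optimal when $g/\ln k$ tends to zero or infinity, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The best constant when $g$ and $\ln k$ are comparable remains open. So does a deterministic version of Theorem 3 for non-diagonalizable systems.

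## References

Statement numbers in [1] and [13] refer to the arXiv versions.

[1] Y. Zhang, T. Fernando, M. Darouach, "Functional observability, structural functional observability, and optimal sensor placement," *IEEE Trans. Autom. Control*, 2025; arXiv:2307.08923.

[2] Y. Zhang, T. Fernando, M. Darouach, "Generic diagonalizability, structural functional observability and output controllability," *Automatica*, 2025.

[3] T. Fernando, H. Trinh, L. Jennings, "Functional observability and the design of minimum order linear functional observers," *IEEE Trans. Autom. Control*, 2010.

[4] A. N. Montanari, C. Duan, L. A. Aguirre, A. E. Motter, "Functional observability and target state estimation in large-scale networks," *Proc. Natl. Acad. Sci. USA*, 2022.

[5] A. N. Montanari, C. Duan, A. E. Motter, "On the Popov–Belevitch–Hautus tests for functional observability and output controllability," arXiv:2402.03245.

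[6] T. Fernando, "Unified eigenvalue–eigenspace criteria for functional properties of linear systems and the generalized separation principle," arXiv:2602.14909.

[7] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[8] T. Zhou, "Minimal inputs/outputs for a networked system," *IEEE Control Syst. Lett.*, 2017.

[9] L. Ballotta, G. Joseph, "Minimal actuator selection for linear time invariant systems," arXiv:2601.08338.

[10] A. Jadbabaie, A. Olshevsky, G. J. Pappas, V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Autom. Control*, 2019; arXiv:1710.10244.

[11] S. Hosoe, "Determination of generic dimensions of controllable subspaces and its application," *IEEE Trans. Autom. Control*, 1980.

[12] S. Poljak, "On the generic dimension of controllable subspaces," *IEEE Trans. Autom. Control*, 1990.

[13] I. Dinur, D. Steurer, "Analytical approach to parallel repetition," *Proc. STOC*, 2014; arXiv:1305.1979.

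[14] V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, 1979.

[15] A. K. Lenstra, H. W. Lenstra, L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, 1982.

[16] S. Arora, L. Babai, J. Stern, Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[17] G. Kortsarz, "On the hardness of approximating spanners," *Algorithmica*, 2001.

[18] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[19] B. Gärtner, E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, 2001.

[20] H. Brönnimann, M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[21] R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," *Proc. SODA*, 2000.

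[22] A. Gabizon, R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, 2008.
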